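\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\cO{{\cal O}}
\def\cS{{\cal S}}
\def\cA{{\cal A}}
\def\cJ{{\cal J}}
\def\cR{{\cal R}}
\def\cY{{\cal Y}}
\def\tO{{\tilde{\cal O}}}
\def\Diag{{\rm Diag}}
\def\tr{{\rm Tr}}
\def\eps{\epsilon}
\def\bL{{\bar L}}
\def\Ex{{\mathbb E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Adaptive Inertial Method for General Sparse Inverse Covariance
Selection with Small or No Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the arithmetic cost of $l_1$-penalized Gaussian maximum likelihood
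estimation with arbitrary nonnegative penalty weights and an arbitrary set of prescribed zeros.
Lu proved that an adaptive penalty framework reaches a nearly feasible and nearly optimal point
in finitely many iterations. Under the same assumption, we give a randomized method that returns
an exactly feasible point with duality gap at most $\eps$. Its expected cost is
$\cO(n^\omega(\sqrt L+L/n)\log^8(2L/\eps))$ operations, where $\cO(n^\omega)$ is the cost of a matrix
product and $L$ is the entrywise $l_1$-norm of the standardized solution, which need not be known.
If the standardized covariance has smallest eigenvalue $\sigma$, the cost is $\tO(n^{\omega+1}/\sigma)$
even when there is no penalty. If the off-diagonal weights are at least $\rho\in[1/n,1]$, it is
$\tO(n^{\omega+1/2}/\sqrt\rho)$. The corresponding bounds for accelerated gradient methods are
$\tO(n^{\omega+2}/\sigma)$ and $\tO(n^{\omega+2}/\rho)$.
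\end{abstract}

\section{Introduction}

The zeros in the inverse covariance matrix of a Gaussian vector mark the pairs of variables that
are conditionally independent. Several convex models estimate such a matrix from a sample covariance
$\Sigma\in\cS^n_+$. (See Subsection \ref{notation} for notation.) Dempster \cite{De72} maximized
the likelihood for a given pattern of zeros. D'Aspremont et al.\ \cite{DaBaEl08} and Yuan and Lin
\cite{YuLi07} left the pattern free and added an $l_1$ penalty. Lu \cite{Lu10} studied the problem
\begin{equation}\label{prob}
\max_{X\succ0}\Big\{\log\det X-\ip{\Sigma}{X}-\sum_{(i,j)\notin\Omega}\rho_{ij}|X_{ij}|:\
X_{ij}=0\ \ \forall (i,j)\in\Omega\Big\},
\end{equation}
which contains all of these models. Here $\Omega$ is a symmetric set of off-diagonal positions and
$\rho_{ij}=\rho_{ji}\ge0$. His only hypothesis, which is also ours, is the following.

\begin{assumption}\label{assump}
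$C:=\Sigma+\Diag(\rho_{11},\ldots,\rho_{nn})\succ0$.
\end{assumption}

A diagonal rescaling preserves the form of \eqref{prob} and shifts its objective by a constant.
We therefore take $C_{ii}=1$ throughout, and all data refer to the rescaled problem.
With $X^*$ the optimal solution, we set
\[
L=\sum_{i,j}|X^*_{ij}|,\qquad \sigma=\lambda_{\min}(C),\qquad
\kappa=\lambda_{\max}(X^*)/\lambda_{\min}(X^*).
\]

Lu replaced the constraints by increasing penalties and solved the penalized problems by
first-order methods. His main results \cite[Theorems 2.5 and 2.9]{Lu10} state that this process
terminates finitely at a point that is optimal and feasible up to given tolerances. They do not
bound the total work. For a fixed penalty and $\Omega=\emptyset$, an $\cO(1/\sqrt\eps)$ iteration
bound is proved in \cite{Lu09}. Nakagaki et al.\ \cite{NaFuKiYa20} later proved convergence of a dual
spectral projected gradient method that treats the constraints directly.

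For a uniform penalty, Guillot et al.\ \cite{GuRaRoMaWo12} and Dalal and Rajaratnam \cite{DaRa14}
proved linear convergence of primal and dual proximal gradient methods. Their iteration bounds are
at best of order $\kappa^2\log(1/\eps)$. Given tight bounds on the spectrum of $X^*$, Nesterov's
acceleration \cite{Ne13} reduces the factor $\kappa^2$ to $\kappa$. This is the best
linear rate that we know for first-order methods on \eqref{prob}. However, $\kappa$ can be of order
$n^2$ even if $\sigma$ and the penalty are constants (see Remark \ref{star}).

Proximal Newton methods \cite{HsSuDhRa13,TrKyCe15} and their homotopy versions \cite{TrLiTo18}
solve, in each iteration, a lasso problem with up to $n(n+1)/2$ unknowns whose condition number near
$X^*$ can be $\kappa^2$. Interior point methods that form the Newton system handle up to order $n^4$
entries per iteration. Much lower costs are known under structural hypotheses, such as a sparse
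Cholesky factor \cite{ZhFaSo18}.

We show that an exactly feasible $\eps$-optimal solution of \eqref{prob}, with a dual
certificate, can be computed in an expected number of
\begin{equation}\label{mainbound}
\cO\big(n^\omega(\sqrt L+L/n)\log^8(2L/\eps)\big)
\end{equation}
operations (Theorem \ref{main}). The table compares the resulting worst-case bounds with those of
accelerated gradient methods. Logarithms are omitted, and an eigenvalue decomposition is charged
only $n^\omega$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Weights ($\Omega$ arbitrary) & Accelerated gradient & This paper\\
\hline
any $\rho_{ij}\ge0$ & $n^{\omega+2}/\sigma$ & $n^{\omega+1}/\sigma$\\
$\rho_{ij}\ge\rho$ for $i\ne j$, with $1/n\le\rho\le1$ & $n^{\omega+2}/\rho$ & $n^{\omega+1/2}/\sqrt\rho$\\
\hline
\end{tabular}
\end{center}
Every $\omega>9/4$ is allowed by \cite{Op26}. For constant $\sigma$, the first line then gives
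$n^{3.25+o(1)}$ for every graph, which is less than the size of a dense Newton system. The second line
is subcubic for penalties as small as $n^{-c}$, for any $c<1/2$.

The method draws on several known ideas. Its outer loop is a continuation in the penalty, as in
\cite{TrLiTo18}. Its inner loop is a heavy ball method \cite{Po64} with Hessian-driven damping
\cite{AlAtBoRe02}. It adapts one weight per variable, by a rule modeled on AdaGrad \cite{DuHaSi11} and
on distance-based step sizes \cite{IvHiCa23}. The growth of the weights is charged to an energy, as in
\cite{ChKeMaSpTe11,EnVl19}. Directions are computed by randomized block descent \cite{RiTa16},
applied recursively to principal submatrices; Harvey \cite{Ha09} used such a recursion to find
matchings in matrix multiplication time. The main new step is Theorem \ref{inner-thm}. It gives a
global accelerated rate although the metric changes at every iteration and the right weights are
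not known in advance.

Section \ref{methods} presents the outer framework and then the method for its subproblems.
Section \ref{complexity} derives \eqref{mainbound} and its consequences, and Section \ref{concl}
discusses the limits of the result.

\subsection{Notation}\label{notation}

We write $\cS^n$ for the symmetric matrices of order $n$, $\cS^n_+$ for the positive semidefinite ones,
and $\ip{A}{A'}=\tr(A^TA')$. The spectral, Frobenius and entrywise $l_1$ norms are $\|\cdot\|$,
$\|\cdot\|_F$ and $\|\cdot\|_1$. The $j$th column of $A$ is $A_j$, and $e_j$ is the $j$th unit vector.
For an index set $\cJ$, the matrix $A_{\cJ}$ agrees with $A$ on $\cJ\times\cJ$ and is zero elsewhere.
For $M\succ0$, we put $\|y\|_M^2=y^TMy$ for vectors, and $\ip{A}{A'}_M=\tr(A^TMA'M)$ and
$\|A\|_M^2=\ip{A}{A}_M$ for matrices. By diagonal dominance, every $A\in\cS^n$ satisfies
\begin{equation}\label{dom}
A\preceq\Diag(\|A_1\|_1,\ldots,\|A_n\|_1).
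\end{equation}

For $X,Z\succ0$, let $B(Z,X)=\ip{X^{-1}}{Z}-n-\log\det(X^{-1}Z)$. This is the sum of
$\varphi(x)=x-1-\log x$ over the eigenvalues $x$ of $X^{-1}Z$. Since
$\varphi(x)\ge(x-1)^2/(2\max\{1,x\})$,
\begin{equation}\label{scalar}
\max\{x-2,0\}\le2\varphi(x),\qquad(\min\{x,2\}-1)^2\le4\varphi(x).
\end{equation}

We count exact real arithmetic operations, comparisons, square roots, logarithms and draws of biased
coins. We fix any $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $\cO(n^\omega)$
operations. By recursive Schur complementation, the same cost covers testing positive definiteness
and computing the inverse and determinant of a positive definite matrix. Constants in $\cO(\cdot)$
depend only on $\omega$, and $\tO(\cdot)$ also hides powers of logarithms of $n$, $1/\eps$ and the
displayed parameters.

\section{An adaptive inertial method}\label{methods}

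Subsection \ref{framework} reduces \eqref{prob} to calls of an inner method with stated properties.
Subsection \ref{special} constructs such a method.

\subsection{Algorithm framework}\label{framework}

For $s\ge0$ and $X\in\cS^n$ vanishing on $\Omega$, let
\[
\psi_s(X)=\ip{C}{X}+\sum_{i\ne j,\ (i,j)\notin\Omega}\rho_{ij}|X_{ij}|+s\|X\|_1,
\]
and let $\psi_s(X)=+\infty$ for all other $X$. We consider the problems
\begin{equation}\label{sub}
\min_{X\succ0}\ \{F_s(X):=-\log\det X+\psi_s(X)\}.
\end{equation}
The case $s=0$ is \eqref{prob}. By \cite[Proposition 2.1]{Lu10}, problem \eqref{prob} has a unique
solution under Assumption \ref{assump}. Applied with the weights $\rho_{ij}+s$, this shows that
\eqref{sub} has a unique solution $X^*_s$. We put
\[
F_s^*=F_s(X_s^*),\qquad W_s^*=(X_s^*)^{-1},\qquad L_s=\|X_s^*\|_1,
\]
\[
G_s(X)=F_s(X)-F_s^*,\qquad\Phi_s(X)=G_s(X)+B(X_s^*,X).
\]
We call $X$ {\it admissible} if $X\succ0$, $X$ vanishes on $\Omega$, and $(X^{-1})_{jj}\le4$ for all $j$.
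We begin with some properties of these quantities.

\begin{proposition}\label{basic}
\begin{itemize}
\item[(a)] $\psi_s(X_s^*)=n$ and $sL_s\le n$. The function $s\mapsto L_s$ is nonincreasing,
$L_0=L\ge n$, and $X_s^*=I/(1+s)$ for $s\ge1$.
\item[(b)] Let $X$ be admissible, $W=X^{-1}$ and $D=X_s^*-X$. Then
\begin{gather}
\Phi_s(X)=\psi_s(X)-\psi_s(X_s^*)+\ip{W}{D},\label{Phi-id}\\
B(X,X_s^*)\le G_s(X)\le\Phi_s(X)\le2G_s(X)+4L,\label{Phi-bd}
\end{gather}
and for every diagonal $\Gamma\succeq0$,
\begin{equation}\label{growth}
\sum_j\Gamma_{jj}\|D_j\|_W^2\le\|\Gamma^{1/2}X_s^*\Gamma^{1/2}\|\,\Phi_s(X).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(a) The optimality condition is $W_s^*\in\partial\psi_s(X_s^*)$. As $\psi_s$ is positively homogeneous,
$\psi_s(X_s^*)=\ip{W_s^*}{X_s^*}=n$. Since $\psi_0\ge0$ on $\cS^n_+$, we get $sL_s\le n$. Adding
$F_s(X_s^*)\le F_s(X_{s'}^*)$ and $F_{s'}(X_{s'}^*)\le F_{s'}(X_s^*)$ gives $(s-s')(L_s-L_{s'})\le0$.
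The matrix $W_0^*$ has unit diagonal, so its entries lie in $[-1,1]$ and $n=\ip{W_0^*}{X^*}\le L$.
For $s\ge1$, the matrix $I/(1+s)$ satisfies the optimality condition because $|C_{ij}|\le1$.

(b) Identity \eqref{Phi-id} follows from the definitions. The subgradient inequality
$\psi_s(X)-\psi_s(X_s^*)\ge-\ip{W_s^*}{D}$ gives $G_s(X)\ge B(X,X_s^*)$. Since $W-W_s^*=WDW_s^*$,
it also gives
\[
\Phi_s(X)\ge\ip{W-W_s^*}{D}=\ip{W_s^*}{DWD}.
\]
The left side of \eqref{growth} equals $\ip{\Gamma}{DWD}$, and
$\Gamma\preceq\|\Gamma^{1/2}X_s^*\Gamma^{1/2}\|W_s^*$. This proves \eqref{growth}. Finally,
$F_s^*\le F_s(X/2)=F_s(X)+n\log2-\psi_s(X)/2$, so $\psi_s(X)\le2G_s(X)+2n$. As $|W_{ij}|\le4$, we have
$\ip{W}{D}\le4L-n$. Substituting these bounds in \eqref{Phi-id} completes \eqref{Phi-bd}.
\end{proof}

We next specify what the framework requires of a method for \eqref{sub}.

\begin{definition}\label{inner-def}
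An inner method takes $(s,X,\delta,\tau)$, where $s\in[0,1]$, $X$ is admissible, $\delta>0$ and
$\tau\ge\max\{1,\delta,\|X\|_1/n\}$. It either rejects $\delta$, which is allowed only if $G_s(X)>\delta$,
or returns an admissible $\hat X$ with $F_s(\hat X)\le F_s(X)$. If $L\le n\tau$, then conditionally on
not rejecting,
\[
\Ex\,\Phi_s(\hat X)\le(\Phi_s(X)+\delta)/6.
\]
\end{definition}

The cost of a call to our inner method will be nearly proportional to $\tau$. For the stopping test
we use the box
\[
\cY=\{Y\in\cS^n:\ Y_{ii}=1\ \forall i,\ \ |Y_{ij}-C_{ij}|\le\rho_{ij}\ \forall (i,j)\notin\Omega,\ i\ne j\}.
\]
Every $Y\in\cY$ satisfies $\psi_0\ge\ip{Y}{\cdot}$. Hence $F_0^*\ge n+\log\det Y$ if also $Y\succ0$.
Equality holds for $Y=W_0^*$, which belongs to $\cY$.

\bigskip\noindent
{\bf Adaptive continuation framework (AC):}\\[3pt]
Given $\eps\in(0,1]$, start with the guess $\bL=n$.
\begin{itemize}
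\item[1)] Put $\eta=\min\{1,\sqrt{\bL}/n\}$, $s_k=(1+\eta)^{-k}$ and $\eps'=(\eps/(12n^2\bL))^2$.
Let $m$ be the least integer with $\gamma:=s_m\bL\le\eps'/2$. Put $X=I/2$ and
\[
\delta_0=\frac{\gamma}{16m},\qquad q=\Big\lceil\log_2\frac{16\bL}{\delta_0}\Big\rceil,\qquad
\bar\tau=q^2\Big(\frac{7m\bL}{n}+4\eta n\log\frac{3\bL}{n}\Big).
\]
\item[2)] For each stage $k=1,\ldots,m$, perform $q$ rounds. In a round, call the inner method with
$(s_k,X,\delta,\max\{3\bL/n,\delta\})$ for $\delta=\delta_0,2\delta_0,4\delta_0,\ldots$ until it returns
a matrix, and replace $X$ by that matrix. Go to step 4) instead of making a call if $\|X\|_1>3\bL$,
or if the call would raise the sum of the values of $\tau$ used since step 1) above $\bar\tau$.
\item[3)] Let $Y$ be the entrywise projection of $X^{-1}$ onto $\cY$. If $Y\succ0$ and
$F_0(X)-n-\log\det Y\le\eps$, output $(X,Y)$ and stop.
\item[4)] Double $\bL$ and go to step 1).
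\end{itemize}
{\bf end}
\bigskip

We refer to the work done for one value of $\bL$ as a {\it pass}.

\begin{theorem}\label{frame-thm}
Suppose that AC uses an inner method in the sense of Definition \ref{inner-def}. Any output $X$ is
feasible and $\eps$-optimal for \eqref{prob}. A pass with $\bL\ge L$ produces an output with probability
at least $15/16$. In every pass,
$\bar\tau=\cO((\sqrt{\bL}+\bL/n)\log^3(2\bL/\eps))$.
\end{theorem}

\begin{proof}
The first claim follows from admissibility and the test in step 3). For the last claim, note that
$\gamma>\eps'/4$ and $\eta\ge n^{-1/2}$. Thus $m=\cO(\eta^{-1}\log(2\bL/\eps))$ and
$q=\cO(\log(2\bL/\eps))$. The claim follows since $\bL/(n\eta)=\max\{\bL/n,\sqrt{\bL}\}$ and
$\eta n\le\sqrt{\bL}$.

Now let $\bL\ge L$, and write $l_k=L_{s_k}$ for $k\ge-1$. Call stage $k$ successful if it ends with
$G_{s_k}(X)\le\gamma$. The initial point is $X^*_{s_0}$, so we regard stage $0$ as successful.
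Suppose that all stages before $k$ are successful. Let $X$ be the point at the start of stage $k$,
and let $g_k=G_{s_k}(X)$.

We first show that neither safeguard in step 2) is triggered in stage $k$. Every point $X'$ passed to
the inner method in this stage satisfies
\[
F_0^*+s_k\|X'\|_1\le F_{s_k}(X')\le F_{s_{k-1}}(X)\le F_0^*+s_{k-1}L+\gamma.
\]
Hence $\|X'\|_1\le3\bL$. Next, evaluating $F_{s_{k-1}}$ at $X^*_{s_k}$ and at $X^*_{s_{k-2}}$ gives
\[
F^*_{s_{k-1}}\le F^*_{s_k}+(s_{k-1}-s_k)l_k,\qquad
F^*_{s_{k-1}}\le F_{s_{k-2}}(X)-(s_{k-2}-s_{k-1})l_{k-2}.
\]
Since $F_{s_{k-1}}(X)\le F^*_{s_{k-1}}+\gamma$, these imply
\[
g_k\le\gamma+(s_{k-1}-s_k)(l_k-\|X\|_1),\qquad
\|X\|_1\ge l_{k-2}-\gamma/(s_{k-2}-s_{k-1}).
\]
Using $s_{k-1}-s_k=\eta s_k$ and $s_kl_k\le n$, we obtain
\begin{equation}\label{gk}
g_k\le2\gamma+\eta n(1-l_{k-2}/l_k)\le2\gamma+\eta n\log(l_k/l_{k-2}).
\end{equation}
The first of these bounds gives $g_k\le2\bL$. A value $\delta>\delta_0$ is tried only after $\delta/2$ has
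been rejected, so $\delta\le\max\{\delta_0,2g_k\}$. A round therefore has at most $q$ calls, each with
$\tau\le3\bL/n+2g_k$. Since $l_{-1}\ge n/3$, summing \eqref{gk} gives
$\sum_{i\le k}g_i\le2m\gamma+2\eta n\log(3\bL/n)$. So the values of $\tau$ up to the end of stage $k$
sum to at most $\bar\tau$.

We next bound the probability that stage $k$ fails. A round that starts at $X'$ ends with
$\delta\le\delta_0+2\Phi_{s_k}(X')$, so its result satisfies
$\Ex\,\Phi_{s_k}(\hat X)\le\Phi_{s_k}(X')/2+\delta_0/6$. By \eqref{Phi-bd}, $\Phi_{s_k}(X)\le8\bL$.
After $q$ rounds the expected value of $\Phi_{s_k}$ is at most $2^{-q}8\bL+\delta_0/3\le\delta_0$.
By Markov's inequality, the stage fails with probability at most $1/(16m)$. Thus all stages are
successful with probability at least $15/16$.

In that event the final point satisfies $G_0(X)\le s_mL+\gamma\le\eps'\le1/144$. By \eqref{Phi-bd} and
\eqref{scalar}, the eigenvalues $x_i$ of $W_0^*X$ satisfy $\sum_i(x_i-1)^2\le4\eps'$, and hence
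$\sum_i(1/x_i-1)^2\le9\eps'$. Since $\|W_0^*\|\le n$ and the projection is nonexpansive,
\[
\|Y-W_0^*\|_F\le\|X^{-1}-W_0^*\|_F\le3n\sqrt{\eps'}.
\]
As $W_0^*\succeq I/L$, we get $Y\succeq(1-\eps/(4n))W_0^*$. Therefore
$n+\log\det Y\ge F_0^*-\eps/2$, and the test in step 3) is passed.
\end{proof}

\subsection{An inner method for problem \eqref{sub}}\label{special}

Each iteration of the inner method minimizes a quadratic model with an entrywise nonsmooth term.
We first show how to do this at nearly the cost of one matrix product.

\subsubsection{Recursive block descent method}

Consider the problem
\begin{equation}\label{quad}
\min_{Z\in\cS^n}\Big\{Q(Z):=\tfrac12\|Z\|_M^2+\sum_{i,j}\chi_{ij}(Z_{ij})\Big\},\qquad M\succeq I.
\end{equation}
Here each $\chi_{ij}=\chi_{ji}$ is either the indicator function of a point or has the form
$x\mapsto ux+u'|x-u''|$ with $u'\ge0$. We call $Q(Z)-\min Q$ the gap of $Z$.

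\begin{proposition}\label{recursive}
Given $Z$ with $Q(Z)<\infty$, one can compute in $\cO((\tr M)^\omega)$ operations a random matrix whose
expected gap is at most half the gap of $Z$.
\end{proposition}

\begin{proof}
Suppose first that $M_{ii}\le2$ for all $i$. Since $\omega>2$, we can fix $p\in(0,1/25]$ such that
$K:=\lceil25/p^2\rceil$ satisfies $K(2p)^\omega\le1/2$. Let $\cA$ contain each index independently with
probability $p$. Let $g$ be the gap of $Z$, and let $g_\cA\le g$ be the largest decrease of $Q$ that is
possible by changing only the entries in $\cA\times\cA$. We claim that
\begin{equation}\label{blockgain}
\Ex\,g_\cA\ge\alpha g,\qquad\alpha:=p^2/9.
\end{equation}

Let $Z^*$ solve \eqref{quad}, and put $D=Z^*-Z$ and $\zeta_i=p^{-1}1_{\{i\in\cA\}}-1$. Define
$\hat D_{ij}=(1+\zeta_i)(1+\zeta_j)D_{ij}$ for $i\ne j$ and $\hat D_{ii}=(1+\zeta_i)D_{ii}$.
Then $\hat D$ is supported on $\cA\times\cA$, and
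\[
\hat D=D+\sum_i\zeta_i(e_iD_i^T+D_ie_i^T-D_{ii}e_ie_i^T)
+\sum_{i<j}\zeta_i\zeta_jD_{ij}(e_ie_j^T+e_je_i^T).
\]
The random variables $1$, $\zeta_i$, $\zeta_i\zeta_j$ are orthogonal, and $\Ex\zeta_i^2=1/p-1$.
Since $\|xy^T\|_M=\|x\|_M\|y\|_M$, the coefficients of $\zeta_i$ and $\zeta_i\zeta_j$ have norms at
most $5\|D_i\|_M$ and $4|D_{ij}|$. From $M\succeq I$ we get
$\|D\|_F^2\le\sum_i\|D_i\|_M^2\le\|D\|_M^2$. Therefore
\[
\Ex\|\hat D\|_M^2\le(25/p+8/p^2)\|D\|_M^2\le\|D\|_M^2/\alpha,
\]
and so
\[
\Ex\|Z+\alpha\hat D\|_M^2\le\|Z\|_M^2+2\alpha\ip{Z}{D}_M+\alpha\|D\|_M^2
=(1-\alpha)\|Z\|_M^2+\alpha\|Z^*\|_M^2.
\]
Each entry of $Z+\alpha\hat D$ is a convex combination of $Z_{ij}$ and $Z^*_{ij}$, in which the
weight of $Z^*_{ij}$ has mean $\alpha$. By convexity of $\chi_{ij}$, we conclude that
$\Ex\,Q(Z+\alpha\hat D)\le Q(Z)-\alpha g$. This proves \eqref{blockgain}.

The algorithm is as follows. If $n\le18/p^3$, the quadratic part has bounded condition number, and a
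bounded number of proximal gradient steps halves the gap. Otherwise, repeat the following $K$ times.
Draw $\cA$. If $|\cA|\le2pn$, apply the algorithm recursively, starting from zero, to the problem of
finding the best increment supported on $\cA\times\cA$, and add the result to $Z$. Up to a constant,
that problem has the form \eqref{quad} with a principal submatrix of $M$. Its data are obtained
from $MZM$.

By Chebyshev's inequality, $|\cA|>2pn$ has probability at most $1/(pn)\le\alpha/2$. By
\eqref{blockgain} and induction on $n$, one repetition reduces the gap in expectation by at least the
fraction $\alpha/4$. Since $(1-\alpha/4)^K\le1/2$, the algorithm halves the expected gap. Its largest
cost $f(n)$ on matrices of order at most $n$ satisfies $f(n)\le Kf(2pn)+\cO(n^\omega)$. By the choice of $p$,
$f(n)=\cO(n^\omega)$.

For general $M$, make $n_i=\lceil M_{ii}\rceil$ copies of index $i$, so that there are at most $2\tr M$
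copies in all. Let $J_{ui}=n_i^{-1/2}$ if $u$ is a copy of $i$, and $J_{ui}=0$ otherwise. Then $J^TJ=I$.
Define a problem $\tilde Q$ of the form \eqref{quad} by
\[
\tilde M=JMJ^T+I-JJ^T,\qquad\tilde\chi_{uv}(x)=\chi_{ij}(\sqrt{n_in_j}\,x)/(n_in_j),
\]
where $u,v$ are copies of $i,j$. We have $\tilde M\succeq I$, $\tilde M_{uu}\le2$ and
$\tilde Q(JZJ^T)=Q(Z)$. Moreover, $Q(J^T\tilde ZJ)\le\tilde Q(\tilde Z)$ for all $\tilde Z$. For the
entrywise part this is Jensen's inequality. For the quadratic part it holds because $\tilde M$ is
block diagonal with respect to the range of $J$ and its orthogonal complement. The two problems
thus have the same optimal value, and it suffices to apply the first case to $\tilde Q$ from $JZJ^T$.
\end{proof}

\subsubsection{Adaptive inertial method}

The method keeps an admissible point $X$, a velocity $V\in\cS^n$ and weights $r_j\ge1$. We write
\[
W=X^{-1},\qquad R=\Diag(r_1,\ldots,r_n),\qquad\Lambda=R^{-1}.
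\]
Its direction approximately minimizes
\begin{equation}\label{model}
Q(\Delta)=\tfrac12\|\Delta\|_{W+\Lambda}^2-\ip{W+\Lambda V\Lambda}{\Delta}+\psi_s(X+\Delta).
\end{equation}
The quadratic form expands as $\|\Delta\|_W^2+2\tr(\Delta W\Delta\Lambda)+\|\Delta\|_\Lambda^2$.
The first term is the Newton term, the second acts as friction, and the third acts as mass.
Together they bring the model within the scope of Proposition \ref{recursive}, however badly $W$
is conditioned.

We now state the accuracy required of a direction. Let $a\in(0,1/6]$. For $\Delta\in\cS^n$ and
$S\in\partial\psi_s(X+\Delta)$, define $N\in\cS^n$ by
\begin{equation}\label{force}
W-S=W\Delta W+W\Delta\Lambda+\Lambda\Delta W+\Lambda N\Lambda,
\end{equation}
and put
\begin{gather*}
E=\Delta-V-N,\qquad c=\psi_s(X)-\psi_s(X+\Delta)+\ip{S}{\Delta}\ge0,\\
d=c+\|\Delta\|_W^2+\tr(\Delta W\Delta\Lambda)+\|N\|_\Lambda^2+a\|V\|_\Lambda^2.
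\end{gather*}
We call $(\Delta,S)$ {\it acceptable} if $\|E\|_\Lambda^2\le d/256$. For any pair,
\begin{equation}\label{Delta-bd}
\|\Delta\|_\Lambda^2\le3d/a+3\|E\|_\Lambda^2.
\end{equation}

\begin{proposition}\label{direction}
An acceptable pair can be found in an expected number of $\cO((\tr R)^\omega\log(\tr R/a))$ operations.
\end{proposition}

\begin{proof}
The substitution $\Delta=R^{1/2}ZR^{1/2}$ turns \eqref{model}, up to a constant, into \eqref{quad} with
$M=I+R^{1/2}WR^{1/2}$. As $X$ is admissible, $\tr M\le\xi:=5\tr R$. Let $g=Q(0)-\min Q$ and
$\varepsilon=a/(10^4\xi^2)$. By Markov's inequality, $\cO(\log(1/\varepsilon))$ applications of
Proposition \ref{recursive} give, with probability at least $1/2$, a point $\Delta'$ with gap at most
$\varepsilon g$. Suppose that this happens.

Let $Q_0(\Delta)$ be the sum of the first two terms in \eqref{model}. Take a proximal gradient step from
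$\Delta'$ with step size $\xi^{-2}$ in the norm $\|\cdot\|_\Lambda$. It is computed entrywise, and it gives
$\Delta$ and
\[
S=-\nabla Q_0(\Delta')-\xi^2\Lambda(\Delta-\Delta')\Lambda\in\partial\psi_s(X+\Delta).
\]
By \eqref{force}, $\Lambda E\Lambda=\nabla Q_0(\Delta)+S$. In the inner product $\ip{\cdot}{\cdot}_\Lambda$,
the Hessian of $Q_0$ has its spectrum in $[1,\xi^2]$. Hence
\[
\|E\|_\Lambda\le\xi^2\|\Delta-\Delta'\|_\Lambda,\qquad
Q(\Delta)\le Q(\Delta')-\tfrac12\xi^2\|\Delta-\Delta'\|_\Lambda^2.
\]
It follows that $\|E\|_\Lambda^2\le2\xi^2\varepsilon g=ag/5000$. On the other hand, by \eqref{Delta-bd},
\begin{align*}
g/2\le Q(0)-Q(\Delta)&=c+\tfrac12\|\Delta\|_{W+\Lambda}^2-\ip{E}{\Delta}_\Lambda\\
&\le d+\|\Delta\|_\Lambda^2+\tfrac12\|E\|_\Lambda^2\le4d/a+\tfrac72\|E\|_\Lambda^2.
\end{align*}
These two bounds imply $\|E\|_\Lambda^2\le d/256$. Acceptability can be tested in $\cO(n^\omega)$
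operations, so we repeat the procedure until it succeeds.
\end{proof}

We can now describe the method. The absolute constant $c_0\ge2$ is chosen in the proof of
Theorem \ref{inner-thm}.

\bigskip\noindent
{\bf The adaptive inertial method (AIM) for problem \eqref{sub}:}\\[3pt]
Let $(s,X^0,\delta,\tau)$ be as in Definition \ref{inner-def}. Put $a=1/(6\tau)$, $\theta=\delta/n$ and
$T=c_0\tau\log(2n)$. Start with $X=X^0$, $U=0$ and $r_j=1+\|X^0_j\|_1/\tau$. At all times, $V$ denotes
$U-a(X-X^0)$. Stop and reject $\delta$ as soon as $F_s(X)<F_s(X^0)-\delta$.
\begin{itemize}
\item[1)] Find an acceptable pair $(\Delta,S)$. Put $h=1/\max\{1,16d\}$ and
$\beta_j=\|\Delta_j\|_W^2+\|N_j\|_\Lambda^2$.
\item[2)] Set $X\leftarrow X+h\Delta$ and $U\leftarrow U+hN$.
\item[3)] While $(X^{-1})_{jj}>4$ for some $j$, add $1/4$ to $X_{jj}$.
\item[4)] For all $j$ simultaneously, set
$r_j\leftarrow\max\big\{(r_j^2+h\beta_j/\theta)^{1/2},\ \|U_j\|_\Lambda/\sqrt\theta\big\}$.
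\item[5)] If the step sizes $h$ used so far sum to less than $T$, go to step 1). Otherwise choose an
iteration with probability proportional to its $h$, and return the point at which it began.
\end{itemize}
{\bf end}
\bigskip

In the analysis, a symbol without a superscript refers to step 1) of iteration $t$. The superscripts
$+$ and $0$ refer to the end of that iteration and to the start of the method. The sums $\sum_t$ run over
the completed iterations. The weights never decrease, and
\begin{equation}\label{facts}
h\le1,\qquad hd\le\tfrac1{16},\qquad\sum_j\beta_j/r_j\le d,\qquad\|U_j\|_\Lambda\le\sqrt\theta\,r_j.
\end{equation}
For a matrix $A$ that changes with the iterations, we put
\[
\cR(A)=\sum_t\big(\|A^+\|_\Lambda^2-\|A^+\|_{\Lambda^+}^2\big).
\]
This is a nonnegative quadratic form in the sequence of values of $A$. We first show that an energy
decreases.

\begin{proposition}\label{energy}
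Every iteration begins at an admissible point with $F_s(X)\le F_s(X^0)$. If $\nu$ corrections have been
made in step 3) and $\delta$ has not been rejected, then
\begin{equation}\label{budget}
\tfrac14\sum_thd+\tfrac18\nu+\tfrac12\cR(V)\le\delta.
\end{equation}
Moreover, every completed iteration satisfies
\begin{equation}\label{Fdrop}
h\ip{N}{\Delta}_\Lambda\le F_s(X)-F_s(X^+).
\end{equation}
\end{proposition}

\begin{proof}
We follow $H=F_s(X)+\frac12\|V\|_\Lambda^2$, which initially equals $F_s(X^0)$, through steps 2) to 4).

By \eqref{facts}, $h\|\Delta\|_W\le1/4$, so $X+h\Delta\succeq\frac34X\succ0$. Also $\Delta$ vanishes on
$\Omega$. We use $-\log(1+x)\le-x+\frac23x^2$ for $|x|\le1/4$, the convexity of $\psi_s$, and
\eqref{force} to get
\begin{align}
F_s(X+h\Delta)-F_s(X)&\le-hc-h\ip{W-S}{\Delta}+\tfrac23h^2\|\Delta\|_W^2\nonumber\\
&\le-h\big(c+\tfrac13\|\Delta\|_W^2+2\tr(\Delta W\Delta\Lambda)+\ip{N}{\Delta}_\Lambda\big).\label{Fstep}
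\end{align}
Step 2) adds $h(N-a\Delta)$ to $V$, and $N-a\Delta=(1-a)N-a(V+E)$. By convexity of the squared norm,
it raises $\frac12\|V\|_\Lambda^2$ by at most $hv$, where
\[
v=\ip{V}{N-a\Delta}_\Lambda+\tfrac{1-a}2\|N\|_\Lambda^2+\tfrac a2\|V+E\|_\Lambda^2.
\]
Substituting $\Delta=V+N+E$ gives
\begin{align*}
v-\ip{N}{\Delta}_\Lambda
&=-\tfrac{1+a}2\|N\|_\Lambda^2-\tfrac a2\|V\|_\Lambda^2-a\ip{V}{N}_\Lambda
-\ip{N}{E}_\Lambda+\tfrac a2\|E\|_\Lambda^2\\
&\le-\tfrac13\|N\|_\Lambda^2-\tfrac a3\|V\|_\Lambda^2+\tfrac d{12}.
\end{align*}
Here we used $|\ip{V}{N}_\Lambda|\le\frac16\|V\|_\Lambda^2+\frac32\|N\|_\Lambda^2$, $a\le1/6$ and
acceptability. Together with \eqref{Fstep}, this shows that step 2) lowers $H$ by at least $hd/4$.

A correction in step 3) lowers $F_s$ by at least $\log2-(1+s)/4>0.19$. It changes $V$ by at most $a/4$
in the norm $\|\cdot\|_\Lambda$. Before the correction, $H\le F_s(X^0)$ by induction, and $\delta$ has not
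been rejected. Hence $\|V\|_\Lambda^2\le2\delta\le2\tau$. The correction therefore raises
$\frac12\|V\|_\Lambda^2$ by at most $a\sqrt{2\tau}/4+a^2/32<0.06$, and lowers $H$ by at least $1/8$.

Step 4) lowers $H$ by $\frac12(\|V^+\|_\Lambda^2-\|V^+\|_{\Lambda^+}^2)$. Thus $F_s(X)\le H\le F_s(X^0)$
at all times. Until rejection we have $H\ge F_s(X^0)-\delta$, which gives \eqref{budget}. In particular
step 3) is finite, and if it is completed, it restores admissibility. Since it lowers $F_s$,
\eqref{Fdrop} follows from \eqref{Fstep}.
\end{proof}

The next result shows that the weights stay small on average, so that every iteration is cheap.

\begin{proposition}\label{cost}
Throughout AIM, $\tr R\le31c_0n\log(2n)$. The expected cost of AIM is
$\cO(n^\omega\tau\log^5(2n\tau))$.
\end{proposition}

\begin{proof}
Initially $\tr R\le2n$. If the first term attains the maximum in step 4), then
$r_j^+-r_j\le h\beta_j/(2\theta r_j)$. By \eqref{facts} and \eqref{budget}, these increases sum to at most
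$2n$. If the second term attains it, then
\[
\theta(r_j^+-r_j)\le(1/r_j-1/r_j^+)\|U_j^+\|_\Lambda^2.
\]
The right sides, summed over $j$, are at most $\|U^+\|_\Lambda^2-\|U^+\|_{\Lambda^+}^2$. Hence
$\tr R\le4n+\cR(U)/\theta$.

Put $A=X-X^0$, so that $U=V+aA$ and $\cR(U)\le2\cR(V)+2a^2\cR(A)$. Let $y_t=\|X^+-X\|_\Lambda$.
Since $\Lambda$ is nonincreasing, $\|A\|_\Lambda\le\sum_{u<t}y_u$. Therefore
\[
\cR(A)\le\sum_t\big(\|A^+\|_\Lambda^2-\|A\|_\Lambda^2\big)
\le\sum_t\Big(y_t^2+2y_t\sum_{u<t}y_u\Big)=\Big(\sum_ty_t\Big)^2.
\]
By \eqref{Delta-bd}, $\|\Delta\|_\Lambda^2\le4d/a$. Also $\sum_th\le T+1\le2T$. The Cauchy--Schwarz
inequality and \eqref{budget} give
\[
\sum_ty_t\le\sum_th\|\Delta\|_\Lambda+\nu/4\le\sqrt{32T\delta/a}+2\delta.
\]
It follows that
\[
\cR(U)\le4\delta+128aT\delta+16a^2\delta^2\le(5+22c_0\log(2n))\delta,
\]
which proves the bound on $\tr R$.

An iteration with $h<1$ has $hd=1/16$. By \eqref{budget}, there are at most $T+64\delta+2$ iterations and
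at most $8\delta+1$ corrections. A correction updates $X^{-1}$ and $F_s(X)$ in $\cO(n^2)$ operations by
the rank-one formulas. The rest of an iteration has expected cost $\cO(n^\omega\log^4(2n\tau))$ by
Proposition \ref{direction}. Since $\delta\le\tau$, the claim follows.
\end{proof}

It remains to prove the contraction property. If the weights were proportional to the column sums of
$|X_s^*|$, inequality \eqref{growth} would control the friction term directly. The proof shows that the
adaptive weights lose only a logarithmic factor.

\begin{theorem}\label{inner-thm}
For a suitable absolute constant $c_0$, AIM is an inner method in the sense of
Definition \ref{inner-def}.
\end{theorem}

\begin{proof}
Rejection implies $G_s(X^0)>\delta$. In view of Proposition \ref{energy}, we need only consider a run
without rejection, with $L\le n\tau$. Write $\Phi=\Phi_s(X)$, $D=X_s^*-X$ and
$\ell=\log(31c_0n\log(2n))$. We will show that every such run satisfies
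\begin{equation}\label{goal}
\sum_th\Phi\le c_1\ell\tau(\Phi^0+\delta),
\end{equation}
where $c_1$ is an absolute constant independent of $c_0$. We then choose $c_0$ so that
$c_0\log(2n)\ge6c_1\ell$ for all $n\ge1$. Since $\sum_th\ge T$, the random choice in step 5) gives the
required bound.

The subgradient inequality gives $\psi_s(X_s^*)\ge\psi_s(X)-c+\ip{S}{D}$. By \eqref{Phi-id}, we get
$\Phi\le c+\ip{W-S}{D}$. Hence, by \eqref{force} and \eqref{budget},
\begin{equation}\label{split}
\sum_th\Phi\le4\delta+T_1+T_2+T_3,
\end{equation}
where
\[
T_1=\sum_th\ip{\Delta}{D}_W,\qquad T_2=2\sum_t\sum_j\frac{h\,\Delta_j^TWD_j}{r_j},\qquad
T_3=\sum_th\ip{N}{D}_\Lambda.
\]

\medskip\noindent{\it Preliminary estimates.}
Let $r_j^*$ be the $l_1$-norm of the $j$th column of $X_s^*$. By \eqref{dom} and \eqref{growth},
\begin{equation}\label{rstar}
\sum_jr_j^*\le n\tau,\qquad\sum_j\|D_j\|_W^2/r_j^*\le\Phi.
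\end{equation}
Let $\cJ=\{j:r_j^+>2r_j\}$ be the set of indices whose weights more than double in iteration $t$.
For $j\notin\cJ$, step 4) gives
$h\beta_j/r_j^2\le\theta((r_j^+/r_j)^2-1)\le5\theta\log(r_j^+/r_j)$. Since $1\le r_j\le\tr R$,
Proposition \ref{cost} yields
\begin{equation}\label{slow}
\sum_{t:\,j\notin\cJ}h\beta_j/r_j^2\le5\theta\ell\qquad\text{for every }j.
\end{equation}

To treat the indices in $\cJ$, we split off the part of $X_s^*$ that is large relative to $X^0$. Let
\[
P=(X^0)^{1/2}\big[(W^0)^{1/2}X_s^*(W^0)^{1/2}-2I\big]_+(X^0)^{1/2},
\]
where $[\cdot]_+$ replaces negative eigenvalues by zero. By \eqref{dom}, $X^0\preceq\tau R^0$, or
equivalently $\Lambda^0\preceq\tau W^0$. With \eqref{scalar}, this gives
\begin{equation}\label{Pfacts}
X_s^*\preceq2\tau R^0+P,\qquad\ip{\Lambda^0}{P}\le2\tau\Phi^0,\qquad
\|D^0-P\|_{\Lambda^0}^2\le4\tau^2\Phi^0.
\end{equation}
Put $\pi=\sum_{j\in\cJ}P_{jj}/r_j$. A weight more than doubles each time its index lies in $\cJ$.
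Summing geometric series, we obtain
\begin{equation}\label{fast}
\sum_t\pi\le4\tau\Phi^0,\qquad\sum_t\|(D^0-P)_\cJ\|_\Lambda^2\le\tfrac{16}3\tau^2\Phi^0.
\end{equation}

\medskip\noindent{\it The Newton term $T_1$.}
Let $K=hW^{1/2}\Delta W^{1/2}$ and $Z=W^{1/2}X_s^*W^{1/2}$, so that $h\ip{\Delta}{D}_W=\ip{K}{Z-I}$.
Since $\|K\|\le1/4$, we have $(I+K)^{-1}\preceq I-K+\frac43K^2$. Thus
\begin{align*}
B(X_s^*,X+h\Delta)-B(X_s^*,X)&=\ip{(I+K)^{-1}-I}{Z}+\log\det(I+K)\\
&\le-\ip{K}{Z-I}+\tfrac43\|K\|_F^2\|Z\|.
\end{align*}
By \eqref{scalar}, $\|Z\|\le2+2\Phi$. By \eqref{facts}, $\|K\|_F^2\le\min\{hd,h/16\}$. The last term is
therefore at most $\frac83hd+\frac16h\Phi$. During step 3), the inverse of the current point decreases in the
semidefinite order, and its diagonal entries are at most $16/3$. Each correction thus raises
$B(X_s^*,\cdot)$ by at most $\log(7/3)<1$. Summing over $t$ and using \eqref{budget}, we get
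\begin{equation}\label{T1}
T_1\le\tfrac16\sum_th\Phi+\Phi^0+19\delta.
\end{equation}

\medskip\noindent{\it The friction term $T_2$.}
For $j\notin\cJ$ we use
\[
\frac{2h\,\Delta_j^TWD_j}{r_j}\le\frac h6\,\frac{\|D_j\|_W^2}{r_j^*}+6r_j^*\,\frac{h\beta_j}{r_j^2}.
\]
By \eqref{rstar} and \eqref{slow}, these terms sum to at most $\frac16\sum_th\Phi+30\ell\tau\delta$.
For the other indices, \eqref{growth} with $\Gamma=\Lambda_\cJ$ and the first relation in \eqref{Pfacts}
give $\sum_{j\in\cJ}\|D_j\|_W^2/r_j\le(2\tau+\pi)\Phi$. By the Cauchy--Schwarz inequality and \eqref{facts},
\[
\sum_{j\in\cJ}\frac{2h\,\Delta_j^TWD_j}{r_j}\le2h\sqrt{d(2\tau+\pi)\Phi}
\le\tfrac16h\Phi+12\tau hd+\tfrac38\pi.
\]
With \eqref{budget} and \eqref{fast}, we conclude that
\begin{equation}\label{T2}
T_2\le\tfrac13\sum_th\Phi+(30\ell+48)\tau\delta+\tfrac32\tau\Phi^0.
\end{equation}

\medskip\noindent{\it The mass term $T_3$.}
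We have $D=D^0+(V-U)/a$. By \eqref{Fdrop} and acceptability,
\[
h\ip{N}{V}_\Lambda=h\ip{N}{\Delta-N-E}_\Lambda\le F_s(X)-F_s(X^+)+hd/16.
\]
Since $U^+=U+hN$ and $\|U^+\|_{\Lambda^+}\le\|U^+\|_\Lambda$,
\[
-h\ip{N}{U}_\Lambda\le\tfrac12\big(\|U\|_\Lambda^2-\|U^+\|_{\Lambda^+}^2+hd\big).
\]
Both bounds telescope. As $\delta$ is not rejected, $(V-U)/a$ contributes at most
$(1+\frac14+2)\delta/a\le20\tau\delta$ to $T_3$.

For the contribution of $D^0$, put $\mu_j=1-r_j/r_j^+$. Then $j\in\cJ$ if and only if $\mu_j>1/2$.
Moreover, $\sum_t\mu_j\le\ell$, $\sum_t\mu_j/r_j\le1/r_j^0$, and
\[
0\le w_{ij}:=\frac1{r_ir_j}-\frac1{r_i^+r_j^+}\le\frac{\min\{1,\mu_i+\mu_j\}}{r_ir_j}.
\]
Let $\bar U$ and $\bar\Lambda$ be the final values of $U$ and $\Lambda$. Summation by parts gives
\begin{equation}\label{parts}
\sum_th\ip{N}{D^0}_\Lambda=\ip{\bar U}{D^0}_{\bar\Lambda}
+\sum_t\sum_{i,j}w_{ij}U_{ij}D^0_{ij}+\sum_t\sum_{i,j}w_{ij}\,hN_{ij}D^0_{ij}.
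\end{equation}
By \eqref{rstar} and $\Lambda^0\preceq\tau W^0$,
\[
\Theta:=\sqrt\theta\sum_j\|D_j^0\|_{\Lambda^0}\le\sqrt{\theta\tau}\,\sqrt{n\tau\Phi^0}
=\tau\sqrt{\delta\Phi^0}.
\]
The last relation in \eqref{facts} gives
$\sum_i|U_{ij}D^0_{ij}|/(r_ir_j)\le\sqrt\theta\,\|D_j^0\|_{\Lambda^0}$, and the same holds for the final
values. By symmetry in $i$ and $j$, the first two terms on the right of \eqref{parts} sum to at most
$(1+2\ell)\Theta$.

In the third term, consider first the pairs $(i,j)\notin\cJ\times\cJ$. At the price of a factor two, we
keep only those with $\mu_j\le\mu_i$. For them, $j\notin\cJ$ and $w_{ij}\le2\mu_i/(r_ir_j)$. We apply the
Cauchy--Schwarz inequality for each $j$ and then \eqref{slow}. These pairs contribute at most
\[
4\sum_j\Big(\sum_{t:\,j\notin\cJ}\frac{h^2\|N_j\|_\Lambda^2}{r_j^2}\Big)^{1/2}
\Big(\sum_t\sum_i\frac{\mu_i^2(D^0_{ij})^2}{r_i}\Big)^{1/2}\le4\sqrt{5\ell}\,\Theta.
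\]
For the pairs in $\cJ\times\cJ$ we use $w_{ij}\le1/(r_ir_j)$. Since $P\succeq0$, we have
$\|P_\cJ\|_\Lambda\le\pi$. Also $h\|N\|_\Lambda\le1/4$ and $\sum_th^2\|N\|_\Lambda^2\le4\delta$.
By \eqref{fast}, these pairs contribute at most
\[
\sum_th\|N\|_\Lambda\big(\|(D^0-P)_\cJ\|_\Lambda+\pi\big)\le5\tau\sqrt{\delta\Phi^0}+\tau\Phi^0.
\]
Since $\ell\ge1$, we have shown that
\begin{equation}\label{T3}
T_3\le20\tau\delta+17\ell\tau\sqrt{\delta\Phi^0}+\tau\Phi^0.
\end{equation}

Substituting \eqref{T1}, \eqref{T2} and \eqref{T3} in \eqref{split}, and moving $\frac12\sum_th\Phi$ to the
left side, proves \eqref{goal}.
\end{proof}

\section{Complexity results}\label{complexity}

We now combine the framework with the inner method to obtain the main result.

\begin{theorem}\label{main}
Let Assumption \ref{assump} hold and let $\eps\in(0,1]$. The framework AC with the inner method AIM
terminates with probability one. It returns $X\succ0$ with $X_{ij}=0$ for all $(i,j)\in\Omega$, and a dual
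feasible $Y$ certifying that $X$ is $\eps$-optimal for \eqref{prob}. The expected number of operations is
\[
\cO\big(n^\omega(\sqrt L+L/n)\log^8(2L/\eps)\big).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{inner-thm}, Theorem \ref{frame-thm} applies, so any output is correct. Put
$f(x)=n^\omega(\sqrt x+x/n)\log^8(2x/\eps)$. Proposition \ref{cost} does not require $L\le n\tau$.
With the bound on $\bar\tau$, it shows that every pass has expected cost $\cO(f(\bL))$.
Let $\bL_0$ be the first guess that is at least $L$. Since $L\ge n$, we have $\bL_0<2L$. As
$f(2x)\ge\sqrt2f(x)$, the passes up to $\bL_0$ cost $\cO(f(L))$ in total. The pass with guess $2^i\bL_0$ is
reached with probability at most $16^{-i}$, and then has expected cost $\cO(2^i(1+i)^8f(L))$.
Summing over $i$ proves the theorem.
\end{proof}

We next bound $L$ in terms of the data.

\begin{corollary}\label{data}
The expected cost in Theorem \ref{main} satisfies the following bounds.
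\begin{itemize}
\item[(a)] If every row has at most $b$ positions outside $\Omega$, it is
$\tO(n^\omega(\sqrt{bn/\sigma}+b/\sigma))$. In particular, it is $\tO(n^{\omega+1}/\sigma)$ for all $\Omega$
and all $\rho_{ij}\ge0$.
\item[(b)] If $\rho\in(0,1]$ and $\rho_{ij}\ge\rho$ for all off-diagonal $(i,j)\notin\Omega$, it is
$\tO(n^\omega(\sqrt{n/\rho}+1/\rho))$, independently of $\sigma$. For $\rho\ge1/n$ this is
$\tO(n^{\omega+1/2}/\sqrt\rho)$.
\end{itemize}
\end{corollary}

\begin{proof}
By Proposition \ref{basic}, $\sigma\tr X^*\le\ip{C}{X^*}\le\psi_0(X^*)=n$. Since
$|X^*_{ij}|\le(X^*_{ii}+X^*_{jj})/2$, we get $L\le b\,\tr X^*\le bn/\sigma$. As $b\le n$ can always be
arranged and $\sigma\le1$, this proves (a). For (b), let $L'=\sum_{i\ne j}|X^*_{ij}|$. Then
$\rho L'\le\psi_0(X^*)=n$ and $\tr X^*\le\ip{C}{X^*}+L'\le n+L'$. Hence $L\le n+2n/\rho$.
\end{proof}

With $n_s$ observations, the usual statistical choice of $\rho$ has order $\sqrt{\log n/n_s}$
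\cite{RaWaRaYu11}. For $\log n\le n_s\le n^2$, part (b) then gives the cost $\tO(n^{\omega+1/2}n_s^{1/4})$.

\begin{remark}\label{star}\rm
Since $\|W_0^*\|\le n$, the proof above gives $\kappa\le n^2/\sigma$ in case (a) and $\kappa\le2n^2/\rho$ in
case (b). These are the bounds used in the table of the introduction. The factor $n^2$ in them cannot be
removed. Take $\Omega=\emptyset$, $\rho_{ii}=0$ and $\rho_{ij}=1/4$ for $i\ne j$. Let $C_{1j}=1/2$ and
$C_{ij}=5/16$ for distinct $i,j\ge2$. Then $C$ is the sum of a positive semidefinite matrix of rank one and
$\Diag(1/5,11/16,\ldots,11/16)$, so $\sigma\ge1/5$. Subtract $1/4$ from every off-diagonal entry of $C$
to obtain $W$. The nonzero entries of $X=W^{-1}$ are
\[
X_{11}=1+\frac{n-1}{15},\qquad X_{1j}=X_{j1}=-\frac4{15},\qquad X_{jj}=\frac{16}{15}\qquad(j\ge2).
\]
Thus $W\in\partial\psi_0(X)$, and $X=X^*$. We have $\|X^*\|\ge n/15$ and $\|W\|\ge n/16$. So
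$\kappa\ge n^2/240$, whereas $L\le2n$.
\end{remark}

\section{Concluding remarks}\label{concl}

We have replaced the finite termination results of \cite{Lu10} by an explicit arithmetic bound, under the
same assumption and with the prescribed zeros satisfied exactly. The bound involves only the dimension, the
accuracy and the $l_1$-norm of the solution. It remains useful when the penalty is small or absent, and for
$L\le n^2$ it grows only as $\sqrt L$, up to logarithms.

The result is a worst-case bound in exact arithmetic. The constants in Proposition \ref{recursive} are
large, and we have not studied rounding errors or practical performance. When $\kappa$ is much smaller than
$\sqrt L+L/n$, accelerated gradient methods have the better bound. We do not know whether the term
$\sqrt L$ in \eqref{mainbound} is necessary.

\end{document}
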